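# Limits on Nugget Selection and Extrapolation for Unblocked Floating-Point Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that stabilise a linear solve with a nugget, or extrapolate across several nuggets, often assume that solves fail below a critical nugget and are reliable above it. We determine how badly this can go wrong for the textbook solvers: unblocked, rounding to nearest, and without fused multiply-add. Let $\epsilon$ be the machine precision. On a well-scaled positive definite matrix of order $d$, Cholesky factorisation is known to fail only among the first $O(d^2)$ representable nuggets. For $d\lesssim\epsilon^{-1/6}$ we prove a converse: *every* pattern of success and failure on the first $\Omega(d^2)$ nuggets occurs. Finding the critical nugget from the outcomes of trial factorisations therefore takes $\Theta(d^2)$ trials in the worst case, for deterministic rules. For Cholesky and for LU with partial pivoting, the signs of the forward errors can also be prescribed, at quadratically many nuggets below $\epsilon^{3/4}/2$. It follows that the Lebesgue-constant bound for extrapolation is asymptotically attained by actual rounding errors. When the precision is part of the input, the critical nugget for a given tolerance is NP-hard to approximate within any factor. The proofs make the rounding errors of elimination evaluate a threshold circuit whose input is the nugget.

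## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric positive definite, and let $\hat x_\sigma$ be the output of a direct solver applied to the regularised problem
$$x_\sigma=(A+\sigma I)^{-1}b,\qquad\sigma\ge0 .$$
Hegde, Cockayne and Oates (2026) recover $x_0$ by extrapolating from several such outputs. They observe that there is typically a critical nugget $\sigma_\star$ separating unreliable solves from reliable ones, and they estimate it from an error bound. That bound multiplies the largest error of a single solve by a Lebesgue constant (their Theorem 2), and takes the relative error of a single solve to be about $\epsilon\,\kappa(A+\sigma I)$. In their experiments the estimate is somewhat conservative.

This suggests three improvements. We show that none is available in the worst case, for the solvers of Section 2.1 and with the restrictions on precision stated there and in the theorems.

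1. **Searching for the critical nugget.** One might bisect on whether the factorisation succeeds. However, the failing nuggets can form any subset of the first $\Omega(d^2)$ multiples of $\epsilon$ (Theorem 1). With $o(d^2)$ trials, no safe deterministic rule always improves on the a priori bound by more than a constant factor (Corollary 1).
2. **Cancellation between solves.** One might hope that rounding errors vary smoothly with $\sigma$, or behave like independent noise. However, at nuggets below $\epsilon^{3/4}/2$ they can be nearly parallel, with prescribed signs (Theorem 2). The Lebesgue constant cannot be reduced, even for the default geometric design (Theorem 3).
3. **Inspecting the matrix.** One might compute $\sigma_\star$ from $A$, $b$ and a tolerance. When the precision is part of the input, it is NP-hard even to decide whether $\sigma_\star=0$ (Theorem 4).

The results are stated in Section 2, and the construction behind them is given in Section 3.

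### 1.1 Related Work

**Machine Learning.** Several Gaussian process libraries increase the nugget until Cholesky factorisation succeeds; see Marchildon (2026). The idea that rounding lets a nominally linear computation behave nonlinearly appears in Foerster (2017) and Murphy (2023). There the sequence of operations is designed freely. Here it is a fixed, backward stable algorithm, and the only input is a common shift of the diagonal.

**Numerical Analysis.** The closest result is that of Demmel (1989), recalled in (2) below. It gives a window for the smallest eigenvalue outside which the outcome of Cholesky factorisation is certain. Bounds of this kind are used to choose shifts (Fukaya et al., 2020; Higham and Pranesh, 2021), and have been extended to adaptive precision (Kulkarni et al., 2026). Irregular behaviour over a few units in the last place is to be expected. We know of no earlier description of the patterns possible across the window, and of no lower bound for locating the critical nugget. Extrapolation of regularised solutions was studied by Brezinski et al. (1998) and Hämarik et al. (2010).

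Several ingredients are borrowed. Rounding by adding and subtracting a large number is standard (Rump et al., 2008), as is the coherent accumulation of errors in repeated small updates (see Higham and Mary, 2019). Vavasis (1989) encoded circuits in Gaussian elimination through the choice of pivots; our circuits cause no interchanges. Lemma 2 is a version of the classical square-root bound for threshold circuits (Siu et al., 1991).

## 2 Methodology

We define the solvers in Section 2.1, and then treat breakdown, accuracy and nugget selection in turn. Proofs are in Appendix A.

**Notation.** Arithmetic is binary, with $p$ significant bits and no overflow or underflow. Rounding to nearest is denoted $\mathrm{fl}$, and $\epsilon=2^{1-p}$ is the spacing of floating-point numbers in $[1,2]$. A *nugget* is a multiple of $\epsilon$ in $[0,1/8]$. A matrix is *admissible* if it is symmetric positive definite, has floating-point entries, and has its diagonal in $[1,15/8]$. Then $A+\sigma I$ is formed without error. We write $[\,\cdot\,]$ for an indicator and $\kappa$ for the spectral condition number. Constants in $O(\cdot)$ and $\asymp$ are absolute.

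### 2.1 The Solvers

Step $k$ of either solver replaces $a_{il}$, for $i,l>k$, by $\mathrm{fl}(a_{il}-t_{il})$. The *update* $t_{il}$ is
$$
t_{il}=\begin{cases}\mathrm{fl}\big(\mathrm{fl}(a_{ik}/a_{kk})\,a_{kl}\big)&\text{(LU)},\\[2pt]
\mathrm{fl}\big(\mathrm{fl}(a_{ik}/\varrho)\,\mathrm{fl}(a_{kl}/\varrho)\big),\quad\varrho=\mathrm{fl}(\sqrt{a_{kk}})&\text{(Cholesky)}.\end{cases}\tag{1}
$$
LU uses partial pivoting. Cholesky *fails* if it meets a pivot $a_{kk}\le0$. Both finish with floating-point forward and back substitution.

We use two published results. First, let $S$ be a symmetric floating-point matrix of order $n$ with positive diagonal, and let $\tilde S$ be its symmetric scaling to unit diagonal. Put $D_n=n(n+1)\epsilon/(2-2(n+1)\epsilon)$, where $(n+1)\epsilon<1$. Then (Demmel, 1989; Higham, 2002, Theorem 10.7)
$$\text{Cholesky succeeds if }\lambda_{\min}(\tilde S)>D_n,\quad\text{and fails if }\lambda_{\min}(\tilde S)<-D_n.\tag{2}$$
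Second, if a solver completes with factors $\hat L,\hat U$, then up to row interchanges (Higham, 2002, Theorems 9.4 and 10.4)
$$(S+\Delta)\hat x=b,\qquad|\Delta|\le O(n\epsilon)\,|\hat L||\hat U|\quad\text{entrywise, for }n\epsilon\le1/100.\tag{3}$$

### 2.2 Analysis of Breakdown

Let $\sigma_\star(A)$ be the least nugget such that Cholesky succeeds at that nugget and at all larger ones. By (2), an admissible matrix with $2\le d\le1/(100\epsilon)$ has $\sigma_\star(A)\le2d^2\epsilon$. On a constant fraction of this range, the outcomes obey no constraint at all.

**Theorem 1 (Every breakdown pattern occurs).** *Let $m\ge32$ be even, with $m^6\epsilon\le2^{-10}$, and let $F\subseteq\{0,\dots,m^2-1\}$. There is an admissible $A$ of order $d=26m+20$ such that, for $0\le j<m^2$,*
$$\text{Cholesky fails on }A+j\epsilon I\iff j\in F.$$
*If $m^6\epsilon\le2^{-40}$ and $m^2-1\notin F$, then $A$ can be chosen so that Cholesky also succeeds at every larger nugget.*

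In 53-bit arithmetic the first assertion allows $m=128$. Thus each of the $2^{16384}$ patterns on the first $16384$ nuggets is produced by a matrix of order $3348$. For example, the factorisation can fail exactly when $j$ is prime.

**Corollary 1 (Cost of trial factorisations).** *Let $m\ge32$ be even, with $m^6\epsilon\le2^{-40}$, and let $d=26m+20$. Suppose a deterministic rule sees only the success or failure of $T$ adaptively chosen trials, and returns an upper bound on $\sigma_\star(A)$ for every admissible $A$ of order $d$. Then on some matrix with $\sigma_\star(A)=0$ it returns at least $(m^2-1-T)\epsilon$.*

Exhaustive search finds $\sigma_\star(A)$ in $2d^2$ trials, so it is optimal up to a constant factor.

### 2.3 Analysis of Accuracy and Extrapolation

The next result controls the computed solution itself. One matrix serves for both solvers.

**Theorem 2 (Every sign pattern occurs).** *There is an absolute constant $C$ with the following property. Let $R\ge C$ be an integer, let $m\ge32$ be even, and let $R^2m^2\epsilon\le\lambda\le\epsilon^{3/4}$. Let $\Sigma$ be a set of at most $m^2$ nuggets in $[0,\epsilon^{3/4}/2]$, and let $s:\Sigma\to\{-1,0,1\}$. There are an admissible $A$ of order $d\le9Rm$ and $b\in\{0,1\}^d$ such that, for both solvers and all $\sigma\in\Sigma$,*
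$$
\big\|\hat x_\sigma-x_\sigma-\underbrace{s(\sigma)\rho_\sigma x_\sigma}_{\text{prescribed error}}\big\|_\infty\le\frac CR\,\rho_\sigma\|x_\sigma\|_\infty,\qquad\rho_\sigma:=\frac{Rm^2\epsilon}{\lambda+\sigma}.\tag{4}
$$
*Moreover, $\rho_\sigma\asymp d\,\epsilon\,\kappa(A+\sigma I)$.*

To read (4), fix a large $R$ and let $m$ grow. The prescribed errors exceed $\epsilon\kappa(A+\sigma I)$ by a factor of order $d$. They can be reversed, or almost switched off, between adjacent nuggets. Taking $s\equiv1$ shows that averaging $m^2$ solves need not reduce the error.

For a design $\Sigma=\{\sigma_i\}$ of $n$ positive nuggets, let $\ell_i$ be the Lagrange polynomials and let $\Lambda=\sum_i|\ell_i(0)|$. Theorem 2 of Hegde et al. (2026) bounds the numerical error of extrapolation by $\Lambda\max_i\|\hat x_{\sigma_i}-x_{\sigma_i}\|_\infty$.

**Theorem 3 (The numerical error bound is attained).** *There is an absolute constant $C$ with the following property. Let $R\ge C$ be an integer, and suppose that either*

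1. *$\max\Sigma\le\epsilon^{3/4}/R$, and $n\le m^2\le\epsilon^{-1/4}/R^2$ for some even $m\ge32$; or*
2. *$\Sigma=\{2^i\sigma_0:0\le i<n\}$, with $R^2\epsilon\le\sigma_0\le4^{-n}/R^2$.*

*Then there are an admissible $A$ and $b\in\{0,1\}^d$ such that, for both solvers,*
$$
\underbrace{\Big\|\sum_i\ell_i(0)(\hat x_{\sigma_i}-x_{\sigma_i})\Big\|_\infty}_{\text{numerical error}}\ge\Big(1-\frac CR\Big)\Lambda\max_i\|\hat x_{\sigma_i}-x_{\sigma_i}\|_\infty>0 .
$$

The second case is the default design of `autonugget`. For fixed $n\ge2$ and small $\epsilon$, it includes the scales $\epsilon^{1/n}$ and $\epsilon^{1/(n+1)}$ derived by Hegde et al.

### 2.4 Selecting the Nugget

Fix one of the solvers. Given a tolerance $\tau$, let $\sigma_\star(A,b,\tau)$ be the least nugget from which onwards the solver always completes with $\|\hat x_\sigma-x_\sigma\|_\infty\le\tau\|x_\sigma\|_\infty$. It is $\infty$ if there is no such nugget.

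**Theorem 4 (Hardness of selection).** *Given $p$ in unary, an admissible $A$, a vector $b\in\{0,1\}^d$ and a rational $\tau$, it is NP-hard to distinguish $\sigma_\star(A,b,\tau)=0$ from $\sigma_\star(A,b,\tau)\ge\lambda_{\min}(A)/2$.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule approximates this critical nugget within any factor.

## 3 The Construction

A *circuit* with integer input $j$ is a sequence of gates
$$y_k=\Big[w_{k0}\,j+\sum_{1\le i<k}w_{ki}y_i\ge\theta_k\Big],\qquad k=1,\dots,g,$$
with integer weights and thresholds, and with $w_{k0}\in\{0,1\}$. The last $K$ gates are *outputs*, and every weight applied to an output is zero. Let $f(j)$ be the number of outputs equal to $1$. The circuit is *$N$-bounded* if $g+1\le N/4$ and all weights and thresholds have modulus at most $N$.

Fix an $N$-bounded circuit and an even $m$, where
$$N\ge64,\qquad N^3\epsilon\le2^{-10},\qquad32\le m\le N.\tag{5}$$

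**The trailing block.** Let $e=(0,1,\dots,1)^\top\in\mathbb R^{m+1}$, and choose $z\in\{\pm1\}^{m+1}$ with first entry $1$ and $z^\top e=0$. Define
$$B_\beta=\tfrac32zz^\top+\operatorname{diag}\big(\epsilon,\tfrac14,\dots,\tfrac14\big)-\beta ee^\top .$$
The vector $e$ is an eigenvector, with eigenvalue $\frac14-m\beta$. The plane spanned by $z$ and the first coordinate vector is invariant, and there the determinant is at least $3/8$ and the trace lies in $(0,2m]$. The remaining eigenvalues equal $1/4$. Hence all eigenvalues on $e^\perp$ are at least $1/(6m)$.

**The full matrix.** Let $c$ be the power of two in $[8N\sqrt\epsilon,16N\sqrt\epsilon)$, and put
$$\delta=c\epsilon/4,\qquad\omega=\delta\epsilon/2,\qquad\eta=\sqrt{\epsilon/2},\qquad H=2g+2 .$$
By (5), $c^2$ is a multiple of $\epsilon$, $c^2\le1/(4N)$ and $Hc^2\le1/8$. For $\beta\in\epsilon\mathbb Z\cap[0,1/16]$, define
$$A=\begin{pmatrix}M_0&re^\top\\ er^\top&B_{\beta-Hc^2}\end{pmatrix},\qquad b=\begin{pmatrix}0\\ e\end{pmatrix}.\tag{6}$$
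The indices of $M_0$ are, in order, a *reader*, the $g$ gates, and one *driver* for each output. In addition, the reader and each gate are immediately preceded by two *helpers* of their own. Thus $d=3g+K+m+4$.

| Index | Diagonal entry of $M_0$ | Entry of $r$ |
|---|---|---|
| helper | $1$ (but $1+\epsilon$ for the reader's second helper) | $c$ |
| reader | $3/2$ | $c$ |
| gate $k$ | $3/2$ | $\delta/2+(1-4\theta_k)\omega$ |
| driver | $5/4$ | $\mathrm{fl}((1-4\epsilon)\eta)$ |

The following off-diagonal entries of $M_0$ are called *strong*:

- $\frac12$ and $\frac12$ between the reader and its two helpers;
- $\frac12$ and $-\frac12$ between a gate and its first and second helpers;
- $-\frac12$ between an output and its driver.

All other off-diagonal entries of $M_0$ are called *weak*. They equal $-w_{k0}\epsilon/2$ between gate $k$ and the reader, $-2w_{ki}\epsilon$ between gates $k>i$, and zero elsewhere. All entries of $A$ are floating-point numbers, and its diagonal lies in $[1,15/8]$.

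During elimination the reader extracts $j$ by cancellation. Each gate accumulates its weighted sum beside a rounding boundary, and its helpers round the result to a bit. Each driver then causes $m^2$ rounding errors in the trailing block, all with a sign set by its output.

**Proposition 1 (Elimination evaluates the circuit).** *Let $\sigma=j\epsilon$ with $0\le j<N$, and let $M=M_0+\sigma I$.*

*(a) On $A+\sigma I$, both solvers eliminate the indices of $M$ with positive pivots and no interchanges. They leave exactly the block $B_{\beta+f(j)\epsilon}+\sigma I$.*

*(b) We have $I/12\preceq M\preceq4I$ and $\|M^{-1}r\|_\infty\le2c$. The exact Schur complement of $M$ is $B_{\beta+\mu}+\sigma I$, where $|\mu-K\epsilon/2|\le\epsilon+2^8N^3\epsilon\sigma$.*

*(c) If the solver completes, write $\hat x_\sigma=(\hat x',\hat x'')$ according to the blocks in (6). Then $\hat x''$ is its output for the block in (a) with right-hand side $e$, and $\|\hat x'\|_\infty\le3cm\|\hat x''\|_\infty$.*

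The exact Schur complement is therefore almost independent of the circuit. The computed one has an eigenvalue that the circuit can move through a range of length $Km\epsilon$.

## 4 Discussion

Backward stability confines Cholesky failures to $O(d^2)$ nuggets, and Theorem 1 shows that no further constraint holds on a constant fraction of that range. Since the count of programmable nuggets matches the upper bound, the exponent $2$ is optimal. The results support the use of an error bound to select nuggets, as in Hegde et al. (2026), although a worst-case guarantee must allow for the dimension. Sharper guarantees need assumptions on the matrix or a change to the arithmetic.

Our matrices are specially constructed, so they do not contradict the observed behaviour of typical kernel matrices. The proofs use the operations in (1). Blocked or fused library routines round differently and are not covered. Theorem 1 has explicit constants, whereas Theorems 2–4 are asymptotic in the precision. We report no numerical experiments. It remains open whether Theorem 1 extends from $d\lesssim\epsilon^{-1/6}$ to $d\lesssim\epsilon^{-1/2}$.

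## Appendix A: Proofs

Appendix A.1 collects three lemmas. Proposition 1 is proved in Appendix A.2, and the theorems in Appendices A.3–A.6.

### A.1 Preliminary Results

For either solver, $t_{il}=(1+\vartheta)a_{ik}a_{kl}/a_{kk}$ with $|\vartheta|\le3\epsilon$. For a floating-point number $a$,
$$|\mathrm{fl}(a-t)-a|\le2|t|,\qquad\text{and}\qquad\mathrm{fl}(a-t)=a\ \text{ if }\ |t|<\epsilon|a|/4.\tag{7}$$
In the second case we say that the update is *absorbed*.

**Lemma 1 (Exact updates).** *Suppose that $|a_{ik}|$ and $|a_{kl}|$ are powers of two, and that $a_{kk}=1+q\epsilon$ for an integer $q\ge0$ with $q^2\epsilon<1/4$. Then $t_{il}=a_{ik}a_{kl}(1-q^*\epsilon)$, where $q^*=q$ for LU and $q^*=2\lfloor q/2\rfloor$ for Cholesky.*

*Proof.* Signs and powers of two commute with rounding. The number $1/(1+q\epsilon)$ is within $q^2\epsilon^2<\epsilon/4$ of $1-q\epsilon$, so it rounds to that value. This proves the LU case.

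For $q>0$, the number $\sqrt{1+q\epsilon}$ lies strictly below $1+q\epsilon/2$, by less than $\epsilon/32$. So $\varrho=1+\lfloor q/2\rfloor\epsilon$, which also holds for $q=0$. Its reciprocal rounds to $1-\lfloor q/2\rfloor\epsilon$, whose square rounds to $1-q^*\epsilon$. ∎

**Lemma 2 (Table lookup).** *Let $0\le j_0<\dots<j_{m^2-1}<N$ be integers. For $j\ge j_0$, let $i(j)$ be the largest $i$ with $j_i\le j$. Given $t$ tables $T:\{0,\dots,m^2-1\}\to\{0,1\}$, there are $(2+t)m$ gates from which each $T(i(j))$ is computed by one further gate. All weights and thresholds have modulus at most $N$.*

*Proof.* Write $j_{a,l}=j_{am+l}$ for $0\le a,l<m$, put $j_{-1,l}=0$, and let $i(j)=a^*m+l^*$. Define
$$Y_a=[j\ge j_{a,0}],\qquad Z_l=\Big[j-\sum_a(j_{a,l}-j_{a-1,l})Y_a\ge0\Big],$$
with $Y_m=Z_m=0$. Then $Y_a=[a\le a^*]$. The sum telescopes to $j_{a^*,l}$, so $Z_l=[l\le l^*]$. For each table, add the $m$ gates
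$$V_a=\Big[Y_a-Y_{a+1}+\sum_lT(am+l)(Z_l-Z_{l+1})\ge2\Big]=[a=a^*]\,T(i(j)).$$
The required gate is $[\sum_aV_a\ge1]$. ∎

**Lemma 3 (Solving the trailing system).** *There is an absolute constant $C_0$ with the following property. Let $S=B_\beta+\sigma I$, where $\beta\in\epsilon\mathbb Z$ and $\sigma$ is a nugget, and put $\nu=\frac14+\sigma-m\beta$. Suppose that $\nu\ge C_0m^2\epsilon$ and $\max(\nu,\sigma)\le1/(C_0m^2)$. Then both solvers complete on $Sx=e$, and*
$$\|\hat x-e/\nu\|_\infty=O(m^2\epsilon/\nu^2).$$

*Proof.* The spectrum of $B_\beta$ gives $\|S^{-1}\|_\infty\le1/\nu+6m\sqrt{m+1}\le2/\nu$. By (3), it suffices to prove completion and $\||\hat L||\hat U|\|_\infty=O(m)$.

Cholesky completes by (2). The rows of its factor have Euclidean norm $O(1)$, so every entry of $|\hat L||\hat L^\top|$ is $O(1)$.

For LU, the first pivot exceeds $3/2$ and causes no interchange. Let $\bar z$ be $z$ without its first entry. Up to errors $O(\epsilon)$ in each entry, the remaining block is
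$$\big(\tfrac14+\sigma\big)I-\beta\mathbf 1\mathbf 1^\top+\xi\bar z\bar z^\top,\qquad0\le\xi\le\sigma+\epsilon<\beta .$$
This matrix has negative off-diagonal entries, and its row and column sums equal $\nu$. The computed block is therefore diagonally dominant by rows and by columns, with margin $\nu-O(m\epsilon)$. Its absolute row and column sums are at most $0.6$.

An exact elimination step on such a matrix does not decrease these margins or increase these sums. Rounding changes each row and column by $O(\epsilon)$ in the $1$-norm. For large $C_0$, dominance therefore persists through all $m$ steps, and there are no interchanges. Thus $|\hat L|\le1$ entrywise, the first row of $\hat U$ has $1$-norm $O(m)$, and every other row has $1$-norm at most $1$. ∎

### A.2 Proof of Proposition 1

*Part (a).* A *register* of an index of $M$ is an entry in its row or column that joins it to one of the last $m$ indices. LU need not preserve symmetry, but the estimates below apply to both triangles. The proof is a simultaneous induction over the elimination steps. It maintains that each pivot is $1+q\epsilon$ with $0\le q\le2N$, and that weak entries have modulus at most $(2N+1)\epsilon$.

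A helper has no nonzero entry with an earlier index, so its row and column are unchanged before its own step. That step changes only its owner's diagonal entry, its owner's registers, and the trailing block. Likewise, a driver's row and column are unchanged before the step of its output. In particular, strong entries retain their values until they are used.

**Weak entries.** There are at most $N/2$ steps other than those of helpers. By (7), the updates formed from two weak entries change any given entry by a total of at most
$$\tfrac N2\cdot2\cdot1.01\,(2N+1)^2\epsilon^2\le5N^3\epsilon^2\le\epsilon/200 .$$
Weak entries among the reader and the gates receive no other updates. In particular, entries between two outputs have modulus at most $\epsilon/200$.

A weak entry between a driver and an output receives at most one further update, formed from a strong entry and an output–output entry. It therefore has modulus at most $\epsilon/90$. An entry between two drivers receives at most two further updates, each formed from a strong entry and a weak driver–output entry. It therefore has modulus at most $\epsilon/30$.

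**Pivots.** A helper has $q=j$ or $q=j+1$. On the other diagonal entries, updates formed from weak entries are absorbed. By Lemma 1, the reader and each gate receive two updates $\frac14(1-q^*\epsilon)$ with $q^*\le N$. A driver receives one such update with $q^*\le2N$. In all cases the pivot lies in $[1,1+(j+N/2+1)\epsilon]$, as required.

**The reader.** By Lemma 1, its helpers change each of its registers as follows, and both subtractions are exact:
$$c\ \longmapsto\ \tfrac c2(1+j^*\epsilon)\ \longmapsto\ \tfrac c2\big(j^*+(j+1)^*\big)\epsilon=2\delta(2j+\iota).$$
Here $\iota=1$ for LU and $\iota=0$ for Cholesky.

**The gates.** We claim that every register of gate $k$ equals $\delta y_k$ at its own step. The reader's update to such a register is within $\omega/50$ of $-w_{k0}(4j+2\iota)\omega$. The update from an earlier gate $i$ is within $\omega/50$ of $-4w_{ki}y_i\omega$. Indeed, the drift of the weak entry contributes at most $1.01\,\omega/100$, while the pivot and the roundings in (1) contribute at most $12N^2\epsilon\,\omega$.

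All multiples of $\omega$ in $[\delta/4,\delta]$ are floating-point numbers, and the floating-point spacing there is at least $\omega/2$. Each subtraction therefore rounds to the intended multiple of $\omega$. These multiples stay within $2N^2\omega<\delta/8$ of $\delta/2$. Just before the gate's helpers, the register equals
$$\frac\delta2+\Big(4\Big(w_{k0}j+\sum_{i<k}w_{ki}y_i-\theta_k\Big)+1+2\iota w_{k0}\Big)\omega .$$
It lies in $(\delta/2,\delta)$ if $y_k=1$, and in $(0,\delta/2)$ otherwise.

The first helper subtracts $t=\frac c2(1-j^*\epsilon)$, which is a multiple of $\delta$. The difference lies in $(-c/2,-c/4)$, where the spacing is $\delta$, so it rounds to $-t+\delta y_k$. The second helper subtracts $-t$, leaving exactly $\delta y_k$. This proves the claim.

**The drivers.** A driver's register starts in $[(1-5\epsilon)\eta,(1-3\epsilon)\eta]$. If its output is $0$, the step of that output leaves it unchanged. If its output is $1$, that step adds $\delta/2$ up to a relative error $3N\epsilon$. Since
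$$\sqrt2\,N\epsilon\eta\le\delta/2<2\sqrt2\,N\epsilon\eta,$$
the register then lies in $[(1+1.3N\epsilon)\eta,(1+3N\epsilon)\eta]$. Every other update to it is formed from an entry of modulus at most $\epsilon/30$ and a register of modulus at most $1.01\eta$, and is absorbed.

Consequently, the driver's updates $t$ to the trailing block satisfy
$$0<t\le\tfrac\epsilon2(1-3\epsilon)^2(1+3\epsilon)<\tfrac\epsilon2\qquad\text{if its output is }0,$$
$$\epsilon>t\ge\frac\epsilon2\cdot\frac{(1+1.3N\epsilon)^2(1-3\epsilon)}{1+2N\epsilon}>\frac\epsilon2\qquad\text{if its output is }1.$$

**The trailing block.** Its first row and column are unchanged. Its other entries have modulus in $(1,2)$ throughout, so each update is in effect rounded to the nearest multiple of $\epsilon$.

- A helper's update is $c^2(1-q^*\epsilon)$ with $c^2q^*\le1/4$, so it subtracts exactly $c^2$.
- Updates from the reader and the gates are at most $N\epsilon^2$, and have no effect.
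- A driver subtracts $\epsilon$ if its output is $1$, and nothing otherwise.

The total subtracted is $Hc^2+f(j)\epsilon$. Finally, every pivot is at least $1$ and the entries below it have modulus at most $1/2$, so there are no interchanges.

*Part (b).* Let $P$ be the unit lower triangular matrix whose nonzero off-diagonal entries are the strong entries. Then $M=PP^\top+G$ with $G=G_0+\sigma I$, where $G_0$ contains the weak entries and the one extra diagonal $\epsilon$. The rows of $P-I$ have disjoint supports, so $\|P-I\|_2=1/\sqrt2$. Also $\|G_0\|_2\le N^2\epsilon\le2^{-16}$. These facts give $I/12\preceq M\preceq4I$.

Put $\zeta=P^{-1}r$ and $v=P^{-\top}\zeta$. The entries of $\zeta$ are $c$ at helpers and $0$ at the reader. They lie in $(0,\delta)$ at gates, and within $3N\epsilon\eta$ of $\eta$ at drivers. Hence
$$\big|\,\|\zeta\|_2^2-Hc^2-K\epsilon/2\,\big|\le N^2\epsilon^2 .$$
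The vector $v$ vanishes at the reader. Its entries have modulus at most $1.01\eta$ at drivers, $\eta$ at gates and $1.01c$ at helpers. With (5), this gives
$$\|v\|_2^2\le2Hc^2\le2^8N^3\epsilon,\qquad|v^\top G_0v|\le\epsilon/100,\qquad\|Gv\|_2\le N\epsilon .$$
Since $r=Mv-Gv$, we have
$$M^{-1}r=v-M^{-1}Gv,\qquad r^\top M^{-1}r=\|\zeta\|_2^2-v^\top Gv+(Gv)^\top M^{-1}Gv .$$
The first identity gives $\|M^{-1}r\|_\infty\le1.01c+12N\epsilon\le2c$. In the second, the last term is at most $12N^2\epsilon^2$. The bound on $\mu=r^\top M^{-1}r-Hc^2$ follows.

*Part (c).* Forward substitution produces zeros at the indices of $M$, which proves the first assertion. Consider a row of the computed upper factor at such an index, divided by its diagonal entry. By part (a), up to relative errors $O(\epsilon)$, it contains at most one strong entry, weak entries of total modulus at most $2N^2\epsilon$, and $m$ registers of modulus at most $c$. Back substitution, including its rounding errors, gives
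$$\|\hat x'\|_\infty\le0.51\|\hat x'\|_\infty+1.01\,cm\|\hat x''\|_\infty .$$
The second assertion follows. ∎

### A.3 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $N=m^2$. Apply Lemma 2 with $j_i=i$ and $T(i)=[i\in F]$, and use $K=4m+4$ copies of the final gate as outputs. Then $g=7m+4$, the circuit is $N$-bounded, $d=26m+20$, and $f(j)=K[j\in F]$. Choose $\beta\in\epsilon\mathbb Z$ with
$$(K/2+1)m\epsilon<\tfrac14-m\beta\le(K/2+2)m\epsilon .$$
By Proposition 1(b) at $\sigma=0$, both $M_0$ and its Schur complement are positive definite. So $A$ is admissible.

By Proposition 1(a), the outcome at $\sigma=j\epsilon$ is the outcome for $B_{\beta+f(j)\epsilon}+\sigma I$. The smallest eigenvalue of this block exceeds $2m^2\epsilon$ if $j\notin F$. If $j\in F$, it is at most
$$(2-K/2)m\epsilon+j\epsilon<-m^2\epsilon .$$
The diagonal entries of the block are less than $1.76$, and $1.76\,D_{m+1}<m^2\epsilon$ for $m\ge32$. By (2), Cholesky succeeds in the first case and fails in the second.

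For the last assertion, take $N=2^{10}m^2$ instead. The circuit has $f(j)=0$ for $j\ge m^2$, so the same argument gives success for $m^2\le j<N$. For $j\ge N$, the smallest eigenvalue of the scaled full matrix is at least $\sigma/2\ge512m^2\epsilon$. This exceeds $D_d$, because $d+1\le27m$. ∎

*Proof of Corollary 1.* We may assume $T\le m^2-2$. Run the rule on the matrix given by the last assertion of Theorem 1 for $F=\emptyset$. Some $j$ with $m^2-2-T\le j\le m^2-2$ is not tried. The matrix for $F=\{j\}$ gives the same observations, and its critical nugget is $(j+1)\epsilon$. ∎

### A.4 Proof of Theorem 2

Put $N=\lfloor\epsilon^{-1/4}\rfloor$. The hypothesis on $\lambda$ gives $N\ge R^2m^2\ge2^{10}$, so (5) holds.

We first consider any $N$-bounded circuit with $K=2Rm$ outputs. Choose $\beta\in\epsilon\mathbb Z$ with $|\frac14-m\beta-Rm^2\epsilon-\lambda|\le m\epsilon$. For $\sigma=j\epsilon$ with $j<N$, write $f(j)=Rm(1+s)$ and $\rho=\rho_\sigma$. Note that $|s|\le1$ and $\rho\le1/R$.

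By Proposition 1, the eigenvalues along $e$ of the exact and computed trailing blocks are
$$\nu=\lambda+\sigma+O(m\epsilon),\qquad\hat\nu=\lambda+\sigma-sRm^2\epsilon+O(m\epsilon).$$
For large $R$ we have $\nu>0$ at $\sigma=0$, so $A$ is admissible. Also $\nu/\hat\nu=1+s\rho+O(\rho/R)$.

The trailing part of $x_\sigma$ is $e/\nu$. For large $R$, Lemma 3 applies to the computed block, and gives
$$\big\|\hat x''-(1+s\rho)e/\nu\big\|_\infty=O\big(\rho/(R\nu)\big).$$
By Proposition 1(b) and (c), the leading parts of $x_\sigma$ and $\hat x_\sigma$ have norm $O(cm/\nu)$. Moreover,
$$cm\le16m\epsilon^{1/4}\le\frac{32m\epsilon}{\lambda+\sigma}\le\frac\rho R .$$
This proves (4) for every $j<N$. It also shows that
$$\|x_\sigma\|_\infty=[x_\sigma]_d=\frac{1+O(1/R)}{\lambda+\sigma}.\tag{8}$$

Next, $\lambda_{\max}(A+\sigma I)\asymp m$. Since $M$ has order at most $N$, we have $m\|M^{-1}r\|_2^2\le4mNc^2=O(1)$. The block inverse formula then gives
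$$1/\nu\le\|(A+\sigma I)^{-1}\|_2\le12+\big(1+m\|M^{-1}r\|_2^2\big)/\nu=O(1/\nu).$$
Hence $\kappa(A+\sigma I)\asymp m/(\lambda+\sigma)$.

Finally, enlarge $\Sigma$ to $m^2$ nuggets below $N\epsilon$, extending the given function $s$ arbitrarily. Apply Lemma 2 to the two tables $[s\ge0]$ and $[s=1]$, with $Rm$ outputs for each. The circuit is $N$-bounded and has $f(\sigma/\epsilon)=Rm(1+s(\sigma))$ on $\Sigma$. The matrix has order $d=8Rm+13m+4\le9Rm$, and therefore $\rho_\sigma\asymp d\epsilon\kappa(A+\sigma I)$. ∎

### A.5 Proof of Theorem 3

In both cases we find $E>0$ such that, for every $i$,
$$\|\hat x_{\sigma_i}-x_{\sigma_i}\|_\infty=(1+O(1/R))E,\qquad[\hat x_{\sigma_i}-x_{\sigma_i}]_d=\big(\operatorname{sign}\ell_i(0)+O(1/R)\big)E.\tag{9}$$
The theorem then follows from the last coordinate of the extrapolated error.

*Case 1.* Apply Theorem 2 with $\lambda=\epsilon^{3/4}$ and $s(\sigma_i)=\operatorname{sign}\ell_i(0)$. Since $\sigma_i\le\lambda/R$, equations (4) and (8) give (9) with $E=Rm^2\epsilon/\lambda^2$.

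*Case 2.* Here $\operatorname{sign}\ell_i(0)=(-1)^i$, and no circuit is needed. Put
$$m=32,\qquad q=\lfloor1/(3\sigma_0)\rfloor,\qquad y=\mathrm{fl}(\sqrt{q\epsilon})\le1/R,\qquad\lambda=R\,2^n\sigma_0 .$$
Choose $\beta\in\epsilon\mathbb Z$ with $|\frac14-m\beta-\lambda|\le m\epsilon$. In (6), take $M_0=I_R$ and $r=y\mathbf 1$, and replace the trailing block by $B_{\beta-Rq\epsilon}$. We have $Rq\epsilon\le1/(3R)$. At $\sigma=0$ the exact Schur complement has eigenvalue $\lambda+O(\epsilon)>0$ along $e$, so the matrix is admissible.

At $\sigma_i=2^i\sigma_0$, each of the first $R$ steps has exact and computed updates of the form
$$(1+O(\epsilon))\,\frac{q\epsilon}{1+\sigma_i}=\big(q-2^i/3+O(R^{-2})\big)\epsilon .$$
The subtraction rounds this to the nearest multiple of $\epsilon$. Since $2^i\equiv(-1)^i\pmod3$, the amount subtracted exceeds the exact update by $((-1)^i/3+O(R^{-2}))\epsilon$. The exact and computed eigenvalues along $e$ therefore satisfy
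$$\nu_i=(1+O(1/R))\lambda,\qquad\hat\nu_i=\nu_i-(-1)^imR\epsilon/3+O(\epsilon).$$

Put $E=mR\epsilon/(3\lambda^2)$. Since $R^3\epsilon\le\lambda\le1/R$, Lemma 3 applies. It shows that the trailing part of the error is $(-1)^iEe$, up to $O(E/R)$ in each coordinate. Each leading coordinate of the solution is $-y/(1+\sigma_i)$ times the sum of the last $m$ coordinates, so its error is $O(E/R)$. This gives (9). ∎

### A.6 Proof of Theorem 4

We reduce from satisfiability. By adding unused variables, assume that the formula has $n$ variables and $n'\le n$ clauses, with $n$ large. Take the gates
$$Y_{n+1}=[j\ge2^{n+1}],\qquad Y_i=\Big[j-\sum_{i<l\le n}2^lY_l\ge2^i\Big]\quad(i=n,\dots,0).$$
For $j<2^{n+1}$, the gates $Y_n,\dots,Y_0$ are the binary digits of $j$. Add one gate $Q_k$ for each clause, evaluated at the assignment $(Y_0,\dots,Y_{n-1})$, and put
$$s(j)=\Big[Y_n-Y_{n+1}+\sum_kQ_k\ge n'+1\Big].$$
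Then $s(j)=1$ exactly when $2^n\le j<2^{n+1}$ and the lowest $n$ digits of $j$ satisfy the formula.

Fix $m=32$ and an integer $R\ge10C$, with $C$ the constant obtained in Appendix A.4. Use $Rm$ outputs that are always $1$, and $Rm$ outputs equal to $s(j)$. Let $p=C'n$ for a large integer constant $C'$, and put $\lambda=2^n\epsilon$ and $N=\lfloor\epsilon^{-1/4}\rfloor$. The circuit is $N$-bounded and $R^2m^2\epsilon\le\lambda\le\epsilon^{3/4}$, so Appendix A.4 applies. It produces an admissible matrix in polynomial time, of order $d=O(n)$ independent of $C'$. Set
$$\tau=\rho_0/5=Rm^22^{-n}/5 .$$

Suppose that $j<N$. By (4), the relative error is at most $\rho_0/10<\tau$ if $s(j)=0$. If $s(j)=1$, then $\sigma<2\lambda$, and the relative error is at least $0.9\rho_0/3>\tau$.

Suppose instead that $j\ge N$. Then $\|(A+\sigma I)^{-1}\|_\infty\le\sqrt d/(N\epsilon)$, and for large $C'$ Cholesky completes by (2). Under partial pivoting, entries grow by a factor of at most $3$ per step. The rounding errors therefore amount to a perturbation of norm $O(d^33^d\epsilon)$, which for large $C'$ is too small to produce a zero pivot. By (3), the relative error of either solver is $O(d^43^d/N)$. This is less than $\tau$ once $C'$ is large enough.

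Thus $\sigma_\star(A,b,\tau)=0$ if the formula is unsatisfiable. If it is satisfiable, then $\sigma_\star(A,b,\tau)>2^n\epsilon=\lambda$, while $\lambda_{\min}(A)\le\lambda+O(\epsilon)\le2\lambda$. ∎
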